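\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Q}{\mathcal Q}
\newcommand{\T}{\mathcal T}
\newcommand{\tsp}{\mathrm{TSP}_\Pi}
\newcommand{\vol}{\mathrm{Vol}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Agility Bounds for the\\ Dynamic Stochastic Traveling Salesman Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dynamic Stochastic Traveling Salesman Problem asks how quickly a control system can visit $n$ independent random targets. Adler, Gal and Karaman bounded this time by explicit multiples of $n^{1-1/\gamma}\int f^{1-1/\gamma}g^{-1/\gamma}$, where $f$ is the target density, and the exponent $\gamma$ and the agility $g$ describe the volumes of small reachable sets. We give a short proof of their theorem. As in their proof, the reachable sets satisfy uniform volume and covering conditions, $g$ is continuous almost everywhere, and the upper bound requires symmetric dynamics with hierarchical cell structures. Our lower bound is a union bound on the event that the region missed by the tour contains no target. Our upper bound applies a deterministic estimate to the level sets of $fg$. The argument improves both constants, gives failure probability $e^{-cn}$, and allows any compactly supported density.
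\end{abstract}

\section{Introduction and Motivation}

\subsection{Background and previous work}

A vehicle sent to inspect a list of sites faces a Traveling Salesman Problem (TSP). If its motion is governed by a control law, the time it needs between two sites depends on its heading or velocity at each of them, so the problem is no longer one about distances between points. This is the \emph{Dynamic TSP}. When the sites are drawn independently from a density $f$, it is the \emph{Dynamic Stochastic TSP} (DSTSP).

For unconstrained motion in $\mathbb R^d$, Beardwood, Halton and Hammersley \cite{BHH} showed that the optimal length is asymptotic to a constant times $n^{1-1/d}\int f^{1-1/d}$. Constraints can change the exponent: a Dubins car in the plane needs time of order $n^{2/3}$ \cite{SFB}. The order of growth $n^{1-1/\gamma}$ was established for broad classes of systems by Itani \cite{Itani} and by Adler and Karaman \cite{AK}, the latter using a discretization of curves due to Arias-Castro, Donoho, Huo and Tovey \cite{ADHT}.

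Adler, Gal and Karaman \cite{AGK} (see also the thesis \cite{Adler}) then found how the constant depends on the density and on the local agility of the vehicle. For the lower bound they reparameterize trajectories by a Lipschitz cost function and transfer the covering assumptions to the resulting distance. They then bound an orienteering problem and convert cost back into time, using two concentration arguments. For the upper bound they analyze a collection problem on a tree, construct cell covers with small overlap, and apply martingale estimates, with a separate analysis for $\gamma=2$. We know of no other approach to their theorem.

\subsection{Contribution}

We prove both halves of \cite[Theorem 1]{AGK} under the hypotheses used there. These are listed in Section~\ref{sec:assumptions}, and Remark~\ref{rem:hyp} identifies two that \cite{AGK} uses without spelling out in its assumptions. The proof splits the target region into finitely many compact sets on which $fg$ is nearly constant, and then makes two observations.

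\emph{A tour misses no target.} A short tour lies in a union of a few thin tubes, and such a union leaves a region of substantial probability uncovered. That region must be empty. A fixed region of probability $p$ is empty with probability at most $e^{-np}$, which is small enough to pay for every choice of tubes. The lower bound therefore needs no cost function, orienteering problem or concentration inequality.

\emph{Where $fg$ is constant, the worst-case bound suffices.} On such a set, a deterministic estimate valid for all placements of the targets already has the required form. The only random quantities left are finitely many binomial counts, so no martingale is needed and $\gamma=2$ is not a special case.

Several ingredients are borrowed. The tubes are the representation sequences of \cite{AGK}, which descend from \cite{ADHT,AK}, taken here in ordinary time. The empty-region estimate is the ``Occam's razor'' argument of learning theory \cite{BEHW}. The tour in the upper bound is the tree traversal of \cite{AGK}; the same traversal is analyzed for hierarchically separated trees in \cite{CPS}. Passing to nearly homogeneous pieces and treating the remainder by a worst-case bound is classical for the Euclidean problem \cite{BHH,Steele}. Our contribution is to combine these so that the machinery described above can be dropped. Beyond elementary measure theory, the only result we quote is Hoeffding's inequality for a binomial variable.

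\subsection{Paper organization}

Section~\ref{sec:prelim} fixes notation. The results are stated in Section~\ref{sec:results} and their hypotheses in Section~\ref{sec:assumptions}, which ends with the decomposition used in both proofs. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds, and Section~\ref{sec:adv} deduces bounds for adversarial targets.

\section{Preliminaries and Problem Definition}\label{sec:prelim}

\subsection{The dynamic system}

The targets lie in a Riemannian manifold $\X$, the \emph{workspace}, with distance $d_\X$ and volume $\vol$. The vehicle has a \emph{configuration} $q\in\Q$, which determines a position $[q]\in\X$. Let $\Pi$ be the set of trajectories $\pi:[0,\ell(\pi)]\to\Q$ allowed by the control law. It is closed under restriction and concatenation. The \emph{length} $\ell(\pi)$ is the duration of $\pi$, and $\pi$ \emph{visits} $x$ if $[\pi(t)]=x$ for some $t$. We call $\Pi$ \emph{symmetric} if it is closed under time reversal.

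Let $d_\Pi(q,q')$ be the infimum of the lengths of trajectories from $q$ to $q'$. It obeys the triangle inequality, and it is symmetric when $\Pi$ is.

\subsection{Reachable sets and agility}

The \emph{reachable sets} of radius $\eps$ are
\[
R_\eps(q)=\{q':d_\Pi(q,q')\le\eps\},\qquad \bar R_\eps(q)=\{[q']:q'\in R_\eps(q)\}.
\]
The \emph{small-time constraint factor} $\gamma$ and the \emph{agility} $g(q)$ are given by $\vol(\bar R_\eps(q))\sim g(q)\eps^\gamma$ as $\eps\to0$ (see Assumption~\ref{as:agility}). The agility of a point $x\in\X$ is $g(x)=\sup\{g(q):[q]=x\}$.

\subsection{The Dynamic Stochastic TSP}

Let $\tsp(x_1,\dots,x_n)$ be the infimum of the lengths of trajectories that visit every $x_i$. The targets $X_1,\dots,X_n$ are independent with law $d\mu=f\,dx$, and $L_n=\tsp(X_1,\dots,X_n)$. We write
\[
\theta=1-\frac1\gamma,\qquad w=(fg)^{-1/\gamma}\ \text{ on }\{f>0\},\qquad
I=\int f^{\theta}g^{-1/\gamma}\,dx=\int w\,d\mu .
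\]
The function $1/w$ is called lucrativity in \cite{AGK}. Logarithms are natural.

\section{Main Results}\label{sec:results}

The bounds involve the branching factor $b$ of Assumption~\ref{as:branch} and the cell parameters $s$ and $\alpha$ of Assumption~\ref{as:hcs}.

\subsection{Random targets}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:density}--\ref{as:start} hold, and let $\delta\in(0,1)$. There is $c>0$ such that, for all large $n$, with probability at least $1-e^{-cn}$,
\begin{equation}\label{eq:lower}
L_n\ \ge\ \frac{1-\delta}{2+2\log b}\; I\,n^{\theta}.
\end{equation}
If in addition $\Pi$ is symmetric and Assumption~\ref{as:hcs} holds, the same is true of
\begin{equation}\label{eq:upper}
L_n\ \le\ (1+\delta)\,6s\alpha^{-1/\gamma}\; I\,n^{\theta}.
\end{equation}
\end{theorem}

Theorem 1 of \cite{AGK} allows a failure probability of the form $c_1\exp(-c_2n^{c_3})$ with some $c_1,c_2,c_3>0$. It has $12$ in place of $6$, and in place of $2+2\log b$ it has
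\[
\beta=r^\gamma+3\max\bigl\{\log b,\ \sqrt{r^\gamma\log b}\,\bigr\},
\]
where $r=3/2$ for symmetric systems and $r=2$ otherwise. Since $\gamma\ge2$, we have
$\beta\ge\frac94+3\log b>2+2\log b$. Theorem~\ref{thm:main} therefore implies it in both cases.

\begin{corollary}\label{cor:mean}
Under their respective hypotheses, \eqref{eq:lower} and \eqref{eq:upper} hold for all large $n$ with $\mathbb E[L_n]$ in place of $L_n$.
\end{corollary}

\subsection{Adversarial targets}

We also recover the worst-case bounds of \cite[Theorem 2]{AGK} for compact regions of positive volume.

\begin{theorem}\label{thm:adv}
Let $\X^*\subseteq\X$ be compact with positive volume, and put $J=\int_{\X^*}g^{-1}dx$. Suppose Assumptions~\ref{as:dyn}--\ref{as:start} hold with $\X^*$ in place of $\X_f$. For every $\delta\in(0,1)$ and all large $n$,
\[
\sup_{x_1,\dots,x_n\in\X^*}\tsp(x_1,\dots,x_n)\ \ge\ \frac{1-\delta}{2+2\log b}\,J^{1/\gamma}n^\theta .
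\]
If in addition $\Pi$ is symmetric and Assumption~\ref{as:hcs} holds for $\X^*$, the supremum is at most $(1+\delta)\,6s\alpha^{-1/\gamma}J^{1/\gamma}n^\theta$ for all large $n$.
\end{theorem}

\section{Assumptions}\label{sec:assumptions}

\subsection{The targets and the dynamics}

\begin{assumption}\label{as:density}
The probability density $f$ vanishes outside a compact set $\X_f$.
\end{assumption}

\begin{assumption}\label{as:dyn}
The workspace has dimension at least $2$. Along every trajectory the position moves with speed at most a constant $c_\Pi$. All distances $d_\Pi(q,q')$ are finite.
\end{assumption}

\begin{assumption}\label{as:agility}
As $\eps\to0$, we have $\vol(\bar R_\eps(q))=(1+o(1))\,g(q)\eps^\gamma$ uniformly in $q\in\Q$. On $\X$, the agility satisfies $0<g_{\min}\le g\le g_{\max}<\infty$ and is continuous almost everywhere.
\end{assumption}

The speed limit places $\bar R_\eps(q)$ in the closed ball of radius $c_\Pi\eps$ about $[q]$. Comparing volumes gives $\gamma\ge\dim\X\ge2$. By H\"older's inequality, $0<I\le(\int_{\X_f}g^{-1}dx)^{1/\gamma}<\infty$.

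\subsection{Covering by reachable sets}

\begin{assumption}\label{as:branch}
There is an integer $b\ge2$ with the following property. For each $\eta>0$ and all small enough $\eps$, every set $R_{2\eps}(q)$ is covered by at most $b$ sets of the form $R_{(1+\eta)\eps}(q')$.
\end{assumption}

\begin{assumption}\label{as:start}
There is a polynomial $P$ such that, for all small enough $\eps$, the set $\{q:[q]\in\X_f\}$ is covered by at most $P(1/\eps)$ sets of the form $R_\eps(q')$.
\end{assumption}

\subsection{Hierarchical cell structures}

For $\zeta>0$, let $g_\zeta$ be the largest $(1/\zeta)$-Lipschitz function on $\X$ below $\min(g,1/\zeta)$. For $\zeta\le1/g_{\max}$ it is
\[
g_\zeta(x)=\inf_{y\in\X}\bigl(g(y)+d_\X(x,y)/\zeta\bigr).
\]
In this range $g_{\min}\le g_\zeta\le g$, and only points $y$ within $\zeta g_{\max}$ of $x$ affect the infimum. Hence $g_\zeta(x)\to g(x)$ as $\zeta\to0$ at each continuity point of $g$.

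\begin{definition}\label{def:hcs}
Let $s\ge2$ and $0<\alpha\le1$. A $\zeta$-regular \emph{hierarchical cell structure} of radius $\eps_0$ is a rooted tree in which every vertex has $s^\gamma$ children. A vertex at depth $k$ carries an \emph{anchor} $q\in\Q$ and a Jordan measurable \emph{cell} $S\subseteq\X$ with
\[
S\subseteq\bar R_{\eps_k}(q),\qquad \vol(S)\ge\alpha\,g_\zeta([q])\,\eps_k^\gamma,\qquad\text{where }\eps_k=\eps_0s^{-k}.
\]
The cells of its children cover $S$, and their anchors lie in $R_{\eps_k}(q)$. Cells at the same depth of the tree are disjoint.
\end{definition}

\begin{assumption}[upper bound only]\label{as:hcs}
There are $s$ and $\alpha$ such that, for each $\zeta>0$ and some $\eps_0>0$, every point of $\X_f$ is interior to the root cell of a $\zeta$-regular structure of radius $\eps_0$.
\end{assumption}

Cells from different structures may overlap arbitrarily.

\begin{remark}\label{rem:hyp}
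These hypotheses come from \cite[Section IV]{AGK}, where $f$ must also be bounded and continuous almost everywhere. We have made two points explicit.

First, almost everywhere continuity of $g$ is not a numbered assumption of \cite{AGK}. It is a hypothesis of the regularization lemma there (Lemma 1), which is applied to $g$ for both bounds (Sections V-A and VI-C). Remark~\ref{rem:env} says what holds without it.

Second, \cite[Definition 7]{AGK} is recursive and asks for disjoint substructures. Definition~\ref{def:hcs} states it in the form used in Section VI-A and Appendix C of that paper: cells of equal depth in one structure are disjoint, and the anchor of a child is reachable from that of its parent.
\end{remark}

\subsection{Reduction to level sets}

\begin{lemma}\label{lem:levels}
For each $\eta\in(0,1)$ there are disjoint compact sets $A_1,\dots,A_m\subseteq\X_f$ of positive probability, and numbers $a_1,\dots,a_m>0$, such that:
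\begin{enumerate}
\item[(i)] at each point of $A_j$, the function $g$ is continuous and $a_j\le w\le(1+\eta)a_j$;
\item[(ii)] $\sum_j\mu(A_j)\ge1-\eta$ and $(1-\eta)I\le\sum_ja_j\mu(A_j)\le I$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i\in\mathbb Z$, let $E_i$ be the set of continuity points of $g$ at which $f>0$ and $(1+\eta)^i\le w<(1+\eta)^{i+1}$. Then $\sum_i\mu(E_i)=1$ and
\[
(1-\eta)I<\frac I{1+\eta}\le\sum_i(1+\eta)^i\mu(E_i)\le I .
\]
Keep a large enough finite collection of the $E_i$ of positive probability. By inner regularity, replace each with a compact subset of nearly the same probability, and assign it the number $(1+\eta)^i$.
\end{proof}

\section{The DSTSP Lower Bound}\label{sec:lower}

Fix $\eta\in(0,1)$ with $(1-\eta)^4>1-\delta$, and take the sets $A_j$ of Lemma~\ref{lem:levels}. They are disjoint and compact, so we can fix $\lambda>0$ such that any two are more than $c_\Pi\lambda$ apart. An \emph{arc} is a trajectory of length at most $\lambda$ whose initial position is in $\X_f$.

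\subsection{Enclosing arcs in tubes}

\begin{lemma}\label{lem:tubes}
Let $\eps$ be small enough and put $k=\lceil\lambda/((1-\eta)\eps)\rceil$. There is a family $\T$ of at most $P(1/\eps)\,b^k$ sets, called \emph{tubes}, each a union of $k$ sets of the form $\bar R_{2\eps}(q)$, such that the points visited by any one arc lie in a single tube.
\end{lemma}

\begin{proof}
Fix the covers in Assumptions~\ref{as:branch} and~\ref{as:start}. Consider the sequences $q_0,\dots,q_{k-1}$ in which $q_0$ is a center of the cover in Assumption~\ref{as:start} and $q_{i+1}$ is a center of the cover of $R_{2\eps}(q_i)$. There are at most $P(1/\eps)b^k$ of them. Each defines a tube $\bigcup_i\bar R_{2\eps}(q_i)$.

Given an arc $\pi$, put $t_i=i(1-\eta)\eps$ and choose $q_0$ with $\pi(0)\in R_\eps(q_0)$. If $\pi(t_i)\in R_{(1+\eta)\eps}(q_i)$, then $\pi$ stays in $R_{2\eps}(q_i)$ during $[t_i,t_{i+1}]$, by the triangle inequality. We can therefore choose $q_{i+1}$ with $\pi(t_{i+1})\in R_{(1+\eta)\eps}(q_{i+1})$. Once the arc has ended, make the remaining choices arbitrarily. Since $t_k\ge\lambda$, the whole arc is enclosed.
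\end{proof}

\subsection{The uncovered region must be empty}

\begin{proposition}\label{prop:arcs}
Let $(A,a)$ be one of the pairs $(A_j,a_j)$. For all large $n$, with probability at least $1-e^{-\eta\mu(A)n}$, the number of arcs needed to visit all targets in $A$ is at least
\[
\frac{(1-\eta)^3}{2+2\log b}\cdot\frac{a\,\mu(A)}{\lambda}\,n^\theta .
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:tubes} with $2\eps=an^{-1/\gamma}$. Any $x\in A\cap\bar R_{2\eps}(q)$ is within $2c_\Pi\eps$ of $[q]$. Since $g$ is positive and continuous at each point of the compact set $A$,
\begin{equation}\label{eq:cont}
g(q)\le g([q])\le(1+o(1))\,g(x)
\end{equation}
as $n\to\infty$, uniformly over such $q$ and $x$. Also $f(x)g(x)\le a^{-\gamma}$. Assumption~\ref{as:agility} now gives $f(x)\vol(\bar R_{2\eps}(q))\le(1+o(1))(2\eps/a)^\gamma$, and hence
\[
\mu\bigl(A\cap\bar R_{2\eps}(q)\bigr)\le\frac{1+o(1)}n\qquad\text{uniformly in }q.
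\]
Thus $p:=\max_{T\in\T}\mu(A\cap T)$ satisfies $np\le(1+o(1))k$. Moreover $\log|\T|\le k\log b+O(\log n)$ and $k\sim2\lambda n^{1/\gamma}/((1-\eta)a)$. So for large $n$,
\[
np+\log|\T|\ \le\ D:=\frac{(2+2\log b)\,\lambda\,n^{1/\gamma}}{(1-\eta)^2a}.
\]

Let $M=\lfloor(1-\eta)n\mu(A)/D\rfloor$. If $M$ arcs suffice to visit all targets in $A$, then some set $E=A\setminus(T_1\cup\dots\cup T_M)$, with $T_i\in\T$, contains no target. There are at most $|\T|^M$ such sets, and they do not depend on the targets. Each has $\mu(E)\ge\mu(A)-Mp$ and contains no target with probability $(1-\mu(E))^n\le e^{-n\mu(E)}$. The probability that $M$ arcs suffice is therefore at most
\[
|\T|^M e^{-n\mu(A)+Mnp}\ \le\ e^{MD-n\mu(A)}\ \le\ e^{-\eta\mu(A)n}.
\]
Otherwise at least $M+1>(1-\eta)n\mu(A)/D$ arcs are needed, as claimed.
\end{proof}

\subsection{From arcs to tours}

\begin{proof}[Proof of \eqref{eq:lower}]
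Except with exponentially small probability, the conclusion of Proposition~\ref{prop:arcs} holds for all $m$ sets. Suppose it does, and let $\pi$ visit every target. Cut $\pi$ into at most $\ell(\pi)/\lambda+1$ pieces of length at most $\lambda$. By the choice of $\lambda$, each piece meets at most one $A_j$. Trim each piece that meets $A_j$ so that it starts at its first visit to $A_j$. The trimmed pieces are arcs, and they visit all targets in $A_j$. Summing over $j$ and using Lemma~\ref{lem:levels}(ii),
\[
\ell(\pi)+\lambda\ \ge\ \frac{(1-\eta)^3}{2+2\log b}\,n^\theta\sum_ja_j\mu(A_j)\ \ge\ \frac{(1-\eta)^4}{2+2\log b}\,I\,n^\theta .
\]
As $\lambda$ is fixed and $(1-\eta)^4>1-\delta$, this gives \eqref{eq:lower} for large $n$.
\end{proof}

\section{The DSTSP Upper Bound for Symmetric Systems}\label{sec:upper}

In this section $\Pi$ is symmetric and Assumption~\ref{as:hcs} holds. For compact $A\subseteq\X_f$, put
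\[
V(A)=\frac1\alpha\int_A\frac{dx}{g(x)}.
\]

\subsection{Counting cells}

\begin{lemma}\label{lem:forest}
Let $A\subseteq\X_f$ be compact and $v>V(A)$. There are radii $\eps_k=\eps_0s^{-k}$ and a rooted forest of configurations, with a finite number $N_k$ of vertices at each depth $k$, such that:
\begin{enumerate}
\item[(i)] a vertex at depth $k\ge1$ is within $d_\Pi$-distance $s\eps_k$ of its parent;
\item[(ii)] for each $k$, the sets $\bar R_{\eps_k}(q)$ with $q$ at depth $k$ cover $A$;
\item[(iii)] $N_k\le v\eps_k^{-\gamma}$ for all large $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By dominated convergence, fix $\zeta\le1/g_{\max}$ with $\int_Ag_\zeta^{-1}dx<\alpha v$. By compactness, finitely many $\zeta$-regular structures of a common radius $\eps_0$ have root cells $S_1,\dots,S_h$ covering $A$. Partition $A$ into the sets $B_j=(A\cap S_j)\setminus\bigcup_{i<j}S_i$. Their closures lie in $A$. For $i<j$, the intersection $\overline{B_i}\cap\overline{B_j}$ lies in $\partial S_i$, which has volume zero by Jordan measurability.

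In the $j$th structure, keep a vertex if its cell and the cells of all its ancestors meet $B_j$. The anchors of the kept vertices form a forest satisfying (i). Since children cover their parent, each point of $B_j$ lies in a kept cell at every depth, which gives (ii).

A depth-$k$ cell $S$ with anchor $q$ lies within $c_\Pi\eps_k$ of $[q]$. As $g_\zeta$ is Lipschitz and at least $g_{\min}$,
\[
\int_S\frac{dx}{g_\zeta}\ \ge\ \frac{\alpha\,g_\zeta([q])\,\eps_k^\gamma}{g_\zeta([q])+c_\Pi\eps_k/\zeta}\ =\ (1-o(1))\,\alpha\eps_k^\gamma
\]
as $k\to\infty$, uniformly in $S$. The kept depth-$k$ cells of the $j$th structure are disjoint and lie in the closed $2c_\Pi\eps_k$-neighborhood of $B_j$. These neighborhoods eventually have finite volume, and they decrease to $\overline{B_j}$. Summing over cells and over $j$ gives
\[
\limsup_{k\to\infty}\ \alpha\eps_k^\gamma N_k\ \le\ \sum_j\int_{\overline{B_j}}\frac{dx}{g_\zeta}\ =\ \int_A\frac{dx}{g_\zeta}\ <\ \alpha v .\qedhere
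\]
\end{proof}

\subsection{A deterministic tour}

Fix a base configuration $q_*$. A \emph{loop} is a trajectory from $q_*$ to $q_*$, so loops can be concatenated. For real $t>0$, let $W(A,t)$ be the supremum, over sets $Y\subseteq A$ of at most $t$ points, of the infimum of the lengths of loops visiting all of $Y$.

\begin{proposition}\label{prop:worst}
For compact $A\subseteq\X_f$, we have $W(A,t)\le\bigl(6sV(A)^{1/\gamma}+o(1)\bigr)t^\theta$ as $t\to\infty$.
\end{proposition}

\begin{proof}
Fix $v>V(A)$ and take the forest of Lemma~\ref{lem:forest}. Put $u=(v/t)^{1/\gamma}$. For large $t$ there is a depth $K$ with $u\le\eps_K<su$. Travel from $q_*$ to each root and back, and at each root traverse its tree depth-first down to depth $K$. This crosses every edge twice. On the way, visit each point of $Y$ by going out and back from a depth-$K$ vertex whose reachable set contains it. Symmetry permits all the return trips.

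The trips to the roots, together with the finitely many depths at which (iii) fails, cost at most a constant $C$ independent of $t$. Hence
\[
W(A,t)\ \le\ C+2sv\sum_{k=1}^K\eps_k^{1-\gamma}+2t\eps_K
\ \le\ C+4svu^{1-\gamma}+2stu\ =\ C+6sv^{1/\gamma}t^\theta .
\]
The second inequality holds because the geometric sum has ratio $s^{\gamma-1}\ge2$, so it is at most twice its last term. Since $v>V(A)$ was arbitrary, the claim follows.
\end{proof}

\subsection{Random targets}

We use Hoeffding's inequality \cite{Hoeffding}: a binomial variable with parameters $n$ and $p$ exceeds $(p+z)n$ with probability at most $e^{-2z^2n}$, for every $z>0$.

\begin{proof}[Proof of \eqref{eq:upper}]
Apply Lemma~\ref{lem:levels} with a small $\eta$. Except with exponentially small probability, each $A_j$ contains at most $t_j=(1+\eta)\mu(A_j)n$ targets, and at most $2\eta n$ targets lie in the rest of $\X_f$. Concatenating one loop for each of these groups gives
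\[
L_n\le W(\X_f,2\eta n)+\sum_jW(A_j,t_j).
\]
On $A_j$ we have $1/g=w^\gamma f\le(1+\eta)^\gamma a_j^\gamma f$. Therefore
\[
V(A_j)^{1/\gamma}\,t_j^\theta\ \le\ (1+\eta)^2\alpha^{-1/\gamma}a_j\,\mu(A_j)\,n^\theta .
\]
Proposition~\ref{prop:worst} and Lemma~\ref{lem:levels}(ii) now yield
\[
L_n\ \le\ 6s\Bigl(V(\X_f)^{1/\gamma}(2\eta)^\theta+(1+\eta)^2\alpha^{-1/\gamma}I+o(1)\Bigr)n^\theta ,
\]
where the $o(1)$ term is deterministic. For $\eta$ small enough and $n$ large this is \eqref{eq:upper}, which completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Apply Theorem~\ref{thm:main} with $\delta/2$. On the exceptional event, use $L_n\ge0$ for the lower bound and $L_n\le W(\X_f,n)=O(n^\theta)$ for the upper bound.
\end{proof}

\begin{remark}\label{rem:env}
If $g$ is not assumed continuous almost everywhere, the same proof gives \eqref{eq:lower} with its upper semicontinuous envelope $g^*$ in the definition of $I$, and \eqref{eq:upper} with its lower semicontinuous envelope $g_*$. These envelopes are the limits of the regularizations used in \cite{AGK}. For the lower bound, define $w$ using $g^*$ and use Lusin's theorem to make the restriction of $g^*$ to each $A_j$ continuous. Then \eqref{eq:cont} holds with $g^*(x)$ on the right. For the upper bound, define $w$ and $V$ using $g_*$. Continuity entered only through the limit of $g_\zeta$, which is always $g_*$.
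\end{remark}

\section{Adversarial Targets}\label{sec:adv}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
Following \cite{AGK}, take $f=1/(Jg)$ on $\X_f=\X^*$ and $f=0$ elsewhere. Then $w=J^{1/\gamma}$ on $\X^*$, so $I=J^{1/\gamma}$. For large $n$, inequality \eqref{eq:lower} holds with positive probability, and hence for some placement of the targets. The upper bound is Proposition~\ref{prop:worst} with $A=\X^*$ and $t=n$.
\end{proof}

The corresponding statement in \cite{AGK} is phrased for bounded regions. Its upper bound needs some further restriction, since $J=0$ for the set of rational points of a square.

\section{Conclusion}

The integral $I=\int w\,d\mu$ appears in both bounds because a level set of $w$ with value $a$ and probability $p$ costs time of order $ap\,n^\theta$. A much shorter tour would leave a large region empty of targets. For symmetric systems with cell structures, a tree traversal achieves this order however the targets in the level set are placed.

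We have not revisited the extensions in \cite{AGK} to fractal target sets or to assumptions that hold only approximately everywhere. Two questions raised there are also not settled by this proof: whether $L_n/(In^\theta)$ converges for symmetric systems, and whether the dependence on $\alpha$ is necessary.

\end{document}
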